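# The Price of Unknown Attachments in Online Graph Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter on an expanding graph must often predict the signal at an incoming node before that node's edges are known. The regret bounds of Das and Isufi for this task do not vanish with time, which leaves open how far they can be lowered. We determine the minimax asymptotic regret per node against the best fixed filter that sees the edges. We assume independent Bernoulli edges with announced probabilities, signals in $[-1,1]$, features with bounded fourth moments, half squared loss, and filter coefficients in a ball of radius at least two. The minimax value is $1/2$ for unrestricted probabilities. It is exactly $1/e$, at every filter order, when the largest edge variance tends to zero. For uniform attachment with unit weights, it exceeds $0.226$ at mean degree one and, for each fixed order, tends to $1/\pi$ as the mean degree grows. One gradient learner attains all three constants.

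**Index Terms.** Expanding graphs, graph filters, lower bounds, minimax regret.

## I. Introduction

Graph filters infer the signal at a node from the signals in its neighbourhood. In a growing network, that neighbourhood may be observed too late. A new user needs a recommendation before any similarity can be computed, and an infection must be forecast before contacts are traced. The learner then has only a random model of the edges. We ask how much accuracy it must lose even when this model is correct.

Earlier work falls into two groups. *Methods with known attachments* face an online regression problem. Gradient descent gives sublinear regret on expanding graphs [1], [2], and logarithmic minimax rates are known for linear prediction of bounded time series [3].

*Methods with unknown attachments* replace the edges by a stochastic rule. Das and Isufi [1] introduce such online learners and compare them with the best filter that knows the edges. Their bound contains the maximum degree, the norm of the filtered signal over the whole graph, and an uncontrolled distance between two sequences of filters. It also contains the largest edge variance $\bar\sigma_t^2$, which suggests using rules for which this variance is small. The follow-up [4] treats stochastic expansion by reinforcement learning and gives no regret bound. We know of no earlier lower bound for the comparison made in [1].

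We make three contributions in the model of Sec. II.

1. We construct a simple contagion process with $\bar\sigma_t^2\to0$ on which every learner has expected regret at least $T/e$. We prove a matching upper bound of $T/e+o(T)$ for all rules with vanishing edge variance.
2. For uniform attachment with unit weights, we prove linear regret at every mean degree. For each fixed filter order, the optimal constant tends to $1/\pi$ as the degree grows.
3. We show that the variance-penalized regret used in [1] can be at least $0.42$ per node even when $\bar\sigma_t^2\to0$. The learner that attains our constants omits this penalty.

Both constants have antecedents. The value $1/e$ rests on the inequality $\mathbb E|S|\le\sqrt{(2/e)\operatorname{Var}S}$ for centred infinitely divisible $S$. This is the limit of a bound for i.i.d. sums stated by Li and Prokhorov [5]. Its dual concerns squared degrees in hypergraphs, studied for graphs in [6] and for every rank in [7]. We do not claim this inequality as new, but we give an independent proof so that nothing here depends on those works.

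The value $1/\pi$ corresponds to the $2/\pi$ theorem for Boolean functions [8], sharpened in [9]. That theorem assumes that no coordinate has a large effect. A high-order filter need not have this property, and our main task is to show that the growth of the graph forces it.

Sec. II sets up the problem. Secs. III and IV treat general and uniform rules, Sec. V compares the results with [1], and Sec. VI concludes. The appendices contain the proofs.

## II. Problem Formulation

### A. Filtering with Random Attachments

We use the directed model of [1]. A fixed starting graph has $N_0$ nodes, adjacency matrix $\mathbf A_0$ and signal $\mathbf x_0$. At time $t$, a node arrives with attachment vector $\mathbf a_t$ and signal $x_t$, so that $N_t=N_0+t$ and

$$
\mathbf A_t=\begin{bmatrix}\mathbf A_{t-1}&\mathbf 0\\ \mathbf a_t^\top&0\end{bmatrix},\qquad 
\mathbf x_t=\begin{bmatrix}\mathbf x_{t-1}\\ x_t\end{bmatrix}.
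$$

Let $\mathbf A_{x,t-1}=[\mathbf x_{t-1},\mathbf A_{t-1}\mathbf x_{t-1},\dots,\mathbf A_{t-1}^{K-1}\mathbf x_{t-1}]$. A filter $\mathbf h\in\mathbb R^K$ outputs $\mathbf z_t^\top\mathbf h$ at the new node, where $\mathbf z_t=\mathbf A_{x,t-1}^\top\mathbf a_t$.

Later arrivals do not change the existing entries of $\mathbf A_t^k\mathbf x_t$. We therefore also write $A^kx$ for the resulting infinite sequence, indexed by nodes. In this notation, $z_{t,k}=(A^kx)_{N_t}$.

Round $t$ has four steps.

1. The environment announces probabilities $\mathbf p_t$ and weights $\mathbf w_t$ in $[0,1]^{N_{t-1}}$, which may depend on the past.
2. The learner predicts $\hat x_t$.
3. Independent variables $b_{t,i}\sim\mathrm{Bernoulli}(p_{t,i})$ are drawn, and $\mathbf a_t=\mathbf w_t\circ\mathbf b_t$.
4. The environment chooses $x_t$ from the past, $\mathbf a_t$ and fresh randomness. It reveals $\mathbf a_t$ and $x_t$.

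We write $\mathbb E_t$ for expectation given everything before step 3. The learner knows

$$
\bar{\mathbf z}_t=\mathbb E_t\mathbf z_t=\mathbf A_{x,t-1}^\top(\mathbf w_t\circ\mathbf p_t).
$$

### B. Minimax Regret

Fix $K\ge1$ and $\mathcal H=\{\mathbf h:\|\mathbf h\|_2\le H\}$ with $H\ge2$. The regret is

$$
R_T=\frac12\sum_{t=1}^T(\hat x_t-x_t)^2-\min_{\mathbf h\in\mathcal H}\frac12\sum_{t=1}^T(\mathbf z_t^\top\mathbf h-x_t)^2 .
$$

**Assumption 1.** All signal values lie in $[-1,1]$.

**Assumption 2.** For some finite $B$, which may depend on the environment, $\mathbb E\|\mathbf z_t\|_2^4\le B^4$ for all $t$.

**Assumption 3.** The largest edge variance $\bar\sigma_t^2=\max_i p_{t,i}(1-p_{t,i})$ satisfies $\mathbb E\bar\sigma_t^2\to0$.

For signals in $[-X,X]$, all regret values are multiplied by $X^2$. Assumption 2 replaces the sure bounds on degrees and residuals in [1], which independent edges generally violate. Assumption 3 holds whenever the largest attachment probability tends to zero.

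**Problem statement.** *For a class $\mathcal C$ of environments, find the price of unknown attachments*

$$
\mathsf P(\mathcal C)=\inf_{\text{learners}}\ \sup_{\mathcal C}\ \limsup_{T\to\infty}\frac{\mathbb ER_T}{T}.
$$

The infimum includes randomized learners and learners that do not use filters.

## III. General Attachment Rules

Our upper bounds use the stochastic online graph filter (S-OGF) of [1], with a decreasing step size and without its variance and ridge penalties.

> **Algorithm 1: Mean-attachment filtering**
>
> Set $\mathbf h(0)=\mathbf 0$. For $t=1,2,\dots$:
> 1. Predict $\hat x_t=\bar{\mathbf z}_t^\top\mathbf h(t-1)$.
> 2. Observe $\mathbf a_t$ and $x_t$, and extend the graph.
> 3. Set $\mathbf h(t)=\Pi_{\mathcal H}\big(\mathbf h(t-1)-t^{-1/2}(\hat x_t-x_t)\bar{\mathbf z}_t\big)$.

**Regret analysis.** For a fixed filter, put $\xi_t=(\mathbf z_t-\bar{\mathbf z}_t)^\top\mathbf h$ and $\sigma_t^2=\mathbb E_t\xi_t^2$. Seeing the edges lowers its expected squared error by

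$$
\gamma_t(\mathbf h)=2\mathbb E_t[x_t\xi_t]-\sigma_t^2\ \le\ 2\mathbb E_t|\xi_t|-\sigma_t^2 . \tag{1}
$$

Cauchy–Schwarz also gives $\gamma_t(\mathbf h)\le\operatorname{Var}_t(x_t)\le1$.

**Proposition 1.** *Under Assumptions 1–2, Algorithm 1 satisfies*

$$
\mathbb ER_T\le\frac12\,\mathbb E\max_{\mathbf h\in\mathcal H}\sum_{t=1}^T\gamma_t(\mathbf h)+c_0\sqrt T,
$$

*where $c_0=2H^2+(HB^2+B)^2+HB+H^2B^2/2$. The class defined by Assumptions 1–2 has price $1/2$.*

*Proof.* See Appendix A. ∎

Predicting zero already guarantees $1/2$. Our first main result says how much better one can do when every edge has small variance.

**Theorem 1.** *For every $K\ge1$ and $H\ge2$, the class defined by Assumptions 1–3 has price $1/e$. More precisely:*

*(i) One environment in this class, with unit weights and $3/2$ expected edges per incoming node, forces $\mathbb ER_T\ge T/e$ for every learner and every $T$.*

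*(ii) Under Assumptions 1–2, Algorithm 1 satisfies*

$$
\mathbb ER_T\le\frac1e\sum_{t=1}^T\big(1+4\,\mathbb E\bar\sigma_t^2\big)+c_0\sqrt T .
$$

*Proof.* See Appendix B. ∎

In the environment of (i), a node is infected exactly when it has an infected neighbour, and it has half an infected neighbour on average. Each such edge is very unlikely, but one is enough to determine the signal.

**Remark 1.** This environment also has one edge of probability one. Appendix B replaces it by many weak edges, showing that the price remains $1/e$ if all probabilities must tend to zero.

## IV. Uniform Attachment

For $\lambda>0$, let $\mathcal U_\lambda$ contain the environments that satisfy Assumption 1 and have $N_0\ge\lambda$, unit weights and $p_{t,i}=\lambda/N_{t-1}$. They also satisfy Assumptions 2–3 (Appendix C). The probabilities in [1, Corollary 1] correspond to $\lambda=1$.

**Theorem 2.** *Let $H\ge2$, and let $I_0,I_1$ be the modified Bessel functions.*

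*(i) For every $K\geq 1$ and $\lambda>0$,*

$$
\mathsf P(\mathcal U_\lambda)\ge\frac\lambda2e^{-2\lambda}\big(I_0(\lambda)+I_1(\lambda)\big)^2 .
$$

*The right side exceeds $0.226$ at $\lambda=1$ and tends to $1/\pi$ as $\lambda\to\infty$.*

*(ii) For every $K$ and $\varepsilon>0$, there is $\lambda_0(K,\varepsilon)$ such that Algorithm 1 has $\limsup_T\mathbb ER_T/T\le1/\pi+\varepsilon$ on every environment in $\mathcal U_\lambda$ with $\lambda\ge\lambda_0$.*

*Hence $\mathsf P(\mathcal U_\lambda)\to1/\pi$ for each fixed $K$.*

*Proof.* See Appendix C. ∎

Part (ii) needs more than the central limit theorem. By cancellation between its shifts, a filter could try to produce large values on a $1/\lambda$ fraction of the nodes and so imitate Theorem 1. Three effects prevent this.

- A bounded, variable signal cannot be close to a sum over unlikely edges. This limits cancellation.
- Early nodes are sampled many times, so large values on them cost the filter too much variance.
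- Running averages change slowly, so large values cannot be created in a short late burst.

## V. Comparison with Existing Bounds

The regret $R_{s,T}$ of [1], with ridge weight $\mu=0$, charges the learner's filter the loss

$$
\tfrac12(\bar{\mathbf z}_t^\top\mathbf h-x_t)^2+\tfrac12\operatorname{Var}_t(\mathbf z_t^\top\mathbf h). \tag{2}
$$

Against the best filter in hindsight, $R_{s,T}\ge R_T$. Our lower bounds therefore apply to $R_{s,T}$. They also cover the ensemble and prediction–correction learners of [1], which predict before seeing the edges. For the loss (2), the floor is strictly above $1/e$.

**Proposition 2.** *For $K=1$, there is an environment satisfying Assumptions 1–3 on which every learner charged with (2) has $\liminf_T\mathbb ER_{s,T}/T>0.42$.*

*Proof.* See Appendix D. ∎

**Table I. Asymptotic regret per node under Assumptions 1–2.**

| Attachment rule | Regret | Minimax value |
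|---|---|---|
| Unrestricted | $R_T$ | $1/2$ |
| Vanishing edge variance | $R_T$ | $1/e\approx0.368$ |
| Uniform, unit weights, fixed $K$, $\lambda\to\infty$ | $R_T$ | $1/\pi\approx0.318$ |
| Uniform, unit weights, $\lambda=1$ | $R_T$ | between $0.226$ and $1/e$ |
| Vanishing edge variance, $K=1$ | $R_{s,T}$ | between $0.42$ and $1/2$ |

## VI. Conclusion

A non-vanishing term in the stochastic regret bounds of [1] is unavoidable, even with a correct attachment model. For prediction error, its optimal value is $1/e$ under vanishing edge variance. It approaches $1/\pi$ under uniform attachment with unit weights, large degree and fixed filter order. We have not determined the exact values in the last two rows of Table I, or the price when the filter order grows with the degree.

## Appendix A: Proof of Proposition 1

Let $\nabla_t=(\hat x_t-x_t)\bar{\mathbf z}_t$. For convex losses on a convex set of diameter $2H$, projected gradient descent with steps $t^{-1/2}$ has regret at most $2H^2\sqrt T+\frac12\sum_t t^{-1/2}\|\nabla_t\|^2$ [10]. We apply this to the losses $\frac12(\bar{\mathbf z}_t^\top\mathbf h-x_t)^2$. Since $\mathbb E\|\nabla_t\|^2\le(HB^2+B)^2$,

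$$
\mathbb ER_T\le\big(2H^2+(HB^2+B)^2\big)\sqrt T+\tfrac12\mathbb E\max_{\mathbf h}\sum_t\Delta_t(\mathbf h),
$$

where $\Delta_t(\mathbf h)=(\bar{\mathbf z}_t^\top\mathbf h-x_t)^2-(\mathbf z_t^\top\mathbf h-x_t)^2$.

Expanding the squares gives

$$
\Delta_t(\mathbf h)=\gamma_t(\mathbf h)+2\mathbf h^\top\mathbf v_t-\mathbf h^\top\mathbf V_t\mathbf h .
$$

Here $\mathbf v_t$ and $\mathbf V_t$ are $x_t(\mathbf z_t-\bar{\mathbf z}_t)$ and $\mathbf z_t\mathbf z_t^\top$ minus their conditional means. They are martingale differences with $\mathbb E\|\mathbf v_t\|^2\le B^2$ and $\mathbb E\|\mathbf V_t\|_F^2\le B^4$. Their sums have expected norms at most $B\sqrt T$ and $B^2\sqrt T$, which proves the bound.

As $\gamma_t\le1$, the price is at most $1/2$. For equality, start with two isolated nodes with signals $1$ and $-1/2$. Attach to them with probabilities $1/2$ and $1$, using unit weights, and set $x_t=2z_{t,1}$. The signal is a fresh fair sign, while the filter $(2,0,\dots,0)$ makes no error. ∎

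## Appendix B: Proof of Theorem 1

**Lower bound.** Put $r=e^{-1/2}$ and $c=(3-\sqrt e)/2\in(0,1)$. Start with two isolated nodes: an infected node with signal $1$ and an anchor with signal $-c$.

When $n$ nodes are infected, the incoming node attaches to each of them with probability $1/(2n)$, and to the anchor with probability one. All weights are one. Let $M\sim\mathrm{Bin}(n,1/(2n))$ count its infected neighbours. If $M\ge1$, it is infected and $x_t=1$. Otherwise $x_t=-1$.

The filter $(2r,0,\dots,0)\in\mathcal H$ outputs $S=2r(M-c)$, which has conditional mean $1-2r$. With $r_n=(1-\frac1{2n})^n$,

$$
\mathbb E_tx_t=1-2r_n,\qquad \operatorname{Cov}_t(x_t,M)=r_n,\qquad \operatorname{Var}_tM=\tfrac12\big(1-\tfrac1{2n}\big).
$$

Write $r_n=r(1-\epsilon)$. Then

$$
0\le\epsilon\le\ln\frac r{r_n}=\sum_{j\ge2}\frac{n}{j(2n)^j}\le\frac{\ln2-1/2}{n}<\frac1{5n}.
$$

Every prediction has conditional mean squared error at least $\operatorname{Var}_tx_t$, and

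$$
\begin{aligned}
\operatorname{Var}_tx_t-\mathbb E_t(x_t-S)^2
&=4rr_n-2r^2\big(1-\tfrac1{2n}\big)-4(r-r_n)^2\\
&=r^2\big(2+\tfrac1n-4\epsilon-4\epsilon^2\big)\ \ge\ \frac2e .
\end{aligned}
$$

Summing and halving gives $\mathbb ER_T\ge T/e$.

It remains to check the assumptions. Each sign has conditional probability at least $1/3$. Thus $n\to\infty$ almost surely, and Assumption 3 follows.

Now condition on the entire sign sequence. The law of each sign depends on the past only through earlier signs, so the attachment vectors become independent. Each has its Bernoulli law conditioned on an event of probability at least $1/3$. Lemma 1 therefore applies with an extra factor of three. Induction on $k$ bounds the fourth moments of $A^kx$ uniformly over nodes and sign sequences. This gives Assumption 2.

For Remark 1, replace the anchor by $\lceil\lambda\rceil$ isolated nodes with signal $-1$. Attach to each of the current $n_-$ negative nodes with probability $\lambda/n_-$ and weight $c/\lambda$, where $\lambda\ge1$. This adds to $S$ an independent centred term of variance at most $4r^2c^2/\lambda<1/\lambda$. The assumptions are checked as before, all probabilities tend to zero, and $\mathbb ER_T\ge T(1/e-1/(2\lambda))$.

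**Upper bound.** Conditionally on the past, $\xi_t=\sum_iu_i(b_i-p_i)$ for some numbers $u_i$. Replacing $(b_i,u_i)$ by $(1-b_i,-u_i)$ where needed, we may assume $p_i\le1/2$.

A convex function $f$ satisfies $f(j)\ge f(0)+j(f(1)-f(0))$ for all integers $j\ge0$. Replacing each $b_i$ by an independent $\mathrm{Poisson}(p_i)$ variable therefore cannot decrease $\mathbb E_t|\xi_t|$. The new sum is centred and infinitely divisible, so Lemma 3 gives

$$
(\mathbb E_t|\xi_t|)^2\le\frac2e\sum_ip_iu_i^2\le\frac2e(1+4\bar\sigma_t^2)\,\sigma_t^2 .
$$

The second step uses $1/(1-p)\le1+4p(1-p)$ for $p\le1/2$. Maximizing (1) over $\sigma_t$ yields $\gamma_t(\mathbf h)\le\frac2e(1+4\bar\sigma_t^2)$ for every $\mathbf h$. Proposition 1 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Assumption 3 is immediate. Lemma 1 and induction on $k$ give $\sup_n\mathbb E(A^kx)_n^4<\infty$, and hence Assumption 2.

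**Lower bound.** Set $x_t=1$ or $-1$ according to whether $z_{t,1}$ is above or below a conditional median. Randomize ties so that $\mathbb E_tx_t=0$. The signals are then independent fair signs, and every prediction has mean squared error at least one.

Let $D$ be the difference of two independent $\mathrm{Poisson}(\lambda/2)$ variables. By the strong law, the conditional law of $z_{t,1}$ converges almost surely to that of $D$, together with its second moment. Hence

$$
\mathbb E_t[x_tz_{t,1}]=\min_a\mathbb E_t|z_{t,1}-a|\longrightarrow\mathbb E|D| .
$$

The filter $(\mathbb E|D|/\lambda,0,\dots,0)$ has norm at most one. Since $\mathbb E_tz_{t,1}^2\le\lambda+\lambda^2$, bounded convergence shows that its mean squared error tends to $1-(\mathbb E|D|)^2/\lambda$. The price is thus at least $(\mathbb E|D|)^2/(2\lambda)$, which tends to $1/\pi$ by the central limit theorem. Finally,

$$
\mathbb E|D|=\tfrac\lambda2\,\mathbb E[\operatorname{sgn}(D+1)-\operatorname{sgn}(D-1)]=\lambda e^{-\lambda}\big(I_0(\lambda)+I_1(\lambda)\big).
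$$

**Upper bound.** We prove that, for $\lambda\ge\lambda_0(K,\varepsilon)$, every environment in $\mathcal U_\lambda$ and every fixed $\mathbf h\in\mathbb R^K$ satisfy

$$
\limsup_{T}\frac1T\sum_{t\le T}\gamma_t(\mathbf h)\le\frac2\pi+\varepsilon\quad\text{almost surely}. \tag{3}
$$

This suffices. The Lipschitz constant of $\gamma_t$ on $\mathcal H$ has expectation at most $2B+2HB^2$. We can therefore replace $\mathcal H$ in Proposition 1 by a finite net at an arbitrarily small cost per round. On the net, (3) and the reverse Fatou lemma apply, because $\gamma_t\le1$.

We now index rounds by the node number $n$, and write $p_n=\lambda/(n-1)$. For a sequence $u$, let $(Cu)_n=\frac1{n-1}\sum_{i<n}u_i$, with $(Cu)_1=0$. For adapted $u$ and $n>N_0$,

$$
\lambda^{-1/2}(Au)_n=\sqrt\lambda\,(Cu)_n+\xi_n[u],\qquad 
\xi_n[u]=\lambda^{-1/2}\sum_{i<n}(b_{n,i}-p_n)u_i ,
$$

and $\mathbb E_n\xi_n[u]^2=(1-p_n)\,C(u^2)_n$.

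Put $g_k=\lambda^{k/2}h_k$ and define

$$
u^{(K+1)}=0,\qquad u^{(k)}=g_kx+\lambda^{-1/2}Au^{(k+1)} .
$$

The filter output is $\lambda^{-1/2}Au^{(1)}$, so the fluctuation in (1) is $\xi_n[u^{(1)}]$. With $L=\lambda^{1/3}$, split each sequence into its large part $\hat u=u\mathbf 1_{\{|u|>L\}}$ and its small part $\check u=u-\hat u$.

The fourth moments are bounded for fixed $\lambda$ and $\mathbf h$. The martingale strong law therefore gives, almost surely,

$$
\sum_{N_0<n\le N}(f_n-\mathbb E_nf_n)=o(N)\qquad\text{for } f=(u^{(k)})^2\text{ and }f=(\hat u^{(k)})^2. \tag{4}
$$

Suppose (3) fails along a sequence $\lambda\to\infty$. For each $\lambda$, fix an environment, a filter and a sample path that satisfies (4) and violates (3). Write $\langle f\rangle_\beta=N^{-1}\sum_{n\le\beta N}f_n$. Choose $N=N(\lambda)$ so large that:

- $\langle\gamma\rangle_1\ge2/\pi+\varepsilon$;
- all partial sums in (4), up to time $N$, have magnitude at most $N/\lambda$;
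- the finitely many nodes with $n\le N_0$ or $p_n>\delta$, where $\delta$ is from Lemma 2, contribute at most $1/\lambda$ to every average below.

From here on, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$, with $K$ and $0<\eta<\beta<1$ fixed.

*Step 1: energy bounds.* We show by upward induction on $k$ that

$$
\big\langle C\big((u^{(k)})^2\big)\big\rangle_\beta=O(1)\quad\text{for every }\beta<1. \tag{5}
$$

Since $\gamma_n\le2\sigma_n-\sigma_n^2\le2-\sigma_n^2/2$, we have $\langle\sigma^2\rangle_1\le4$. This gives the case $k=1$.

For $f\ge0$, exchanging the order of summation yields

$$
\langle Cf\rangle_\beta\ge\big(\ln(\beta/\eta)-o(1)\big)\langle f\rangle_\eta .
$$

Thus (5) implies

$$
\langle(u^{(k)})^2\rangle_\beta=O(1)\ \text{ for every }\beta<1,\qquad 
\lim_{\eta\to0}\limsup_{\lambda}\,\langle(u^{(k)})^2\rangle_\eta=0. \tag{6}
$$

Lemma 2 gives $\mathbb E_n(u_n^{(k)})^2\ge\delta g_k^2(\operatorname{Var}_nx_n-\frac12)$. Since $\gamma_n\le\operatorname{Var}_nx_n\le1$,

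$$
\langle\operatorname{Var}_nx_n-\tfrac12\rangle_{0.9}\ge2/\pi-0.1-0.45-o(1)>0.08 .
$$

Together with (4) and (6), this proves $g_k=O(1)$. Next,

$$
\lambda(Cu^{(k+1)})_n^2+(1-p_n)\,C\big((u^{(k+1)})^2\big)_n
=\mathbb E_n(u_n^{(k)}-g_kx_n)^2\le2\mathbb E_n(u_n^{(k)})^2+2g_k^2 .
$$

Averaging proves (5) for $k+1$, and also gives $\langle(Cu^{(k+1)})^2\rangle_\beta=O(1/\lambda)$.

*Step 2: running averages.* Let $u=u^{(k+1)}$ with $k\geq1$, and put $m=Cu$. Then $m_{n+1}-m_n=(u_n-m_n)/n$. On the window $\eta N<n\le\beta N$, the maximum of $m_n^2$ is at most its minimum plus its total variation. By Cauchy–Schwarz,

$$
\max m_n^2\le O(1/\lambda)+\frac2\eta\,\langle m^2\rangle_\beta^{1/2}\,\langle(u-m)^2\rangle_\beta^{1/2}=O(\lambda^{-1/2}).
$$

For large $\lambda$, throughout the window,

$$
|g_k|+\sqrt\lambda\,|m_n|=O(\lambda^{1/4})\le L/3 . \tag{7}
$$

*Step 3: large values.* We show by downward induction that $\langle(\hat u^{(k)})^2\rangle_\beta\to0$. This is trivial for $k=K+1$.

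Assume it for $u=u^{(k+1)}$. Uniformly on the window, $C(u^2)_n=O(1)$ and $C(\hat u^2)_n=o(1)$. Hence $\mathbb E_n\xi_n[\hat u]^2=o(1)$. The variable $\xi_n[\check u]$ has variance $O(1)$ and independent centred summands bounded by $\lambda^{-1/6}$, so its fourth moment is $O(1)$.

If $|u_n^{(k)}|>L$, then (7) forces one of $|\xi_n[\hat u]|$ and $|\xi_n[\check u]|$ to be at least $|u_n^{(k)}|/3$. Therefore

$$
\mathbb E_n(\hat u_n^{(k)})^2\le9\,\mathbb E_n\xi_n[\hat u]^2+81L^{-2}\,\mathbb E_n\xi_n[\check u]^4=o(1).
$$

Sum over the window and apply (4). The nodes $n\le\eta N$ are controlled by (6) as $\eta\to0$. This completes the induction.

*Step 4: Gaussian limit.* Take $u=u^{(1)}$. Uniformly on the window, Step 3 gives $\mathbb E_n|\xi_n[\hat u]|=o(1)$. The summands of $\xi_n[\check u]$ tend uniformly to zero, and its variance is at most $\sigma_n^2=O(1)$. Lindeberg's theorem and uniform integrability give

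$$
\mathbb E_n|\xi_n[u]|\le\sqrt{2/\pi}\,\sigma_n+o(1).
$$

By (1), $\gamma_n\le2/\pi+o(1)$ on the window. Elsewhere $\gamma_n\le1$. It follows that $\varepsilon\le\eta+1-\beta$, which is false for small $\eta$ and $\beta$ near one. This proves (3). ∎

## Appendix D: Proof of Proposition 2

Use the construction of Appendix B with probabilities $0.3/n$ and anchor signal $-0.55$. Each sign has probability at least $1/4$, so the assumptions are checked as before. The conditional law of $M$ tends to $\mathrm{Poisson}(0.3)$. With $z=M-0.55$,

$$
\mathbb E_tx_t\,\mathbb E_tz\to a=\tfrac14(2e^{-0.3}-1),\qquad 
\operatorname{Cov}_t(x_t,z)\to b=0.6e^{-0.3},\qquad 
\mathbb E_tz^2\to v=0.3625 .
$$

The minimum over $h$ of the conditional expectation of (2) tends to $\frac12(1-a^2/v)$. The comparator $h=(a+b)/v<2$ has limiting expected loss $\frac12(1-(a+b)^2/v)$. By bounded convergence, the limiting regret per node is at least $b(b+2a)/(2v)=0.4201\ldots$ ∎

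## Appendix E: Auxiliary Results

We use three classical facts about infinitely divisible laws [11].

- A weak limit of sums of independent, uniformly asymptotically negligible variables is infinitely divisible.
- A bounded infinitely divisible variable is constant.
- Centred infinitely divisible laws of finite variance correspond to finite measures $\kappa$ through

$$
\ln\mathbb Ee^{i\theta S}=\int\frac{e^{i\theta y}-1-i\theta y}{y^2}\,\kappa(dy),\qquad\operatorname{Var}S=\kappa(\mathbb R). \tag{8}
$$

In (8), the Gaussian variance is $\kappa_0=\kappa(\{0\})$, and the Lévy measure is $\nu(dy)=y^{-2}\kappa(dy)$ on $y\ne0$. Expressions at $y=0$ are defined by continuity.

**Lemma 1.** *If $b_i\sim\mathrm{Bernoulli}(p_i)$ are independent and $\sum_ip_i\le\lambda$, then $\mathbb E(\sum_ib_iu_i)^4\le c_\lambda\sum_ip_iu_i^4$, where $c_\lambda$ depends only on $\lambda$.*

*Proof.* Let $d=\sum_ib_i$. Hölder's inequality gives $(\sum_ib_iu_i)^4\le d^3\sum_ib_iu_i^4$. Moreover, $\mathbb E[b_id^3]\le p_i\mathbb E(1+d)^3\le c_\lambda p_i$. ∎

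**Lemma 2.** *There is $\delta\in(0,1/2]$ with the following property. Let $S=\sum_iu_ib_i$, with independent Bernoulli variables of parameters at most $\delta$. Then every random variable $x\in[-1,1]$ with $\operatorname{Var}x\ge1/2$ satisfies $\mathbb E(x-S)^2\ge\delta$.*

*Proof.* Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, $x$ and $S$ converge in law to the same bounded variable, of variance at least $1/2$. Each summand is nonzero with probability at most $\delta$, so this limit is infinitely divisible. It must then be constant, a contradiction. ∎

**Lemma 3.** *Every centred infinitely divisible $S$ of finite variance satisfies $(\mathbb E|S|)^2\le\frac2e\operatorname{Var}S$.*

*Proof.* Let $W$ be the supremum of $(\mathbb ES_+)^2/\operatorname{Var}S$. Since $\mathbb E|S|=2\mathbb ES_+$, we must show that $W\le1/(2e)$.

*Existence of a maximizer.* Take a maximizing sequence of variance one, and a vaguely convergent subsequence of the measures $\kappa$. The integrand in (8) vanishes at infinity, so the laws converge. Their values of $\mathbb ES_+$ converge by uniform integrability, and the limit has variance at most one. It therefore attains $W$.

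Rescale this maximizer so that $\operatorname{Var}S=\mathbb ES_+=W$. It then maximizes $\mathbb ES_+-\frac12\operatorname{Var}S$ over all laws (8), because $\sqrt W\sigma-\sigma^2/2\le W/2$.

*Optimality conditions.* Put

$$
\phi(u)=\mathbb E(S+u)_+,\qquad q=\Pr(S>0),\qquad G(y)=\phi(y)-\phi(0)-qy\ge0 .
$$

Add to $S$ an independent term $y(M-\epsilon)$, with $M\sim\mathrm{Poisson}(\epsilon)$. The expected positive part becomes

$$
\phi(-\epsilon y)+\epsilon\big(\phi(y)-\phi(0)\big)+O(\epsilon^2)\ \ge\ \phi(0)+\epsilon G(y)+O(\epsilon^2),
$$

while the variance grows by $\epsilon y^2$. Hence $G(y)\le y^2/2$ for all $y$. In particular, $\phi$ is differentiable at zero.

Next, multiply $\nu$ by $1+s$ on $F=\{|y|>\rho\}$, where $\rho>0$ and $|s|<1$. This changes the rate of a compound Poisson component and shifts its centring by $-s\int_Fy\,d\nu$. The derivative in the rate is continuous in the rate and the shift, and $\phi'(0)=q$. The objective therefore has derivative $\int_F(G(y)-y^2/2)\,d\nu$ at $s=0$. This must vanish, so $G(y)=y^2/2$ for $\nu$-almost every $y$.

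At such a point, the convex function $G$ touches the parabola from below, so $G'(y)=y$. Let $\mathcal I_y=(-y,0]$ for $y>0$, and $\mathcal I_y=(0,-y]$ for $y<0$. We have $G(y)=\mathbb E[|S+y|;S\in\mathcal I_y]$ and $|G'(y)|=\Pr(S\in\mathcal I_y)$. Therefore

$$
\Pr(S\in\mathcal I_y)=|y|,\qquad \mathbb E[S\mid S\in\mathcal I_y]=-y/2 . \tag{9}
$$

It follows that $y^2/2=\mathbb E[|S|;S\in\mathcal I_y]\le W$, since $\mathcal I_y$ lies on one side of zero. Thus $\kappa$ is supported on $|y|\le\sqrt{2W}$, and $\psi(\theta)=\ln\mathbb Ee^{\theta S}$ is finite for every real $\theta$.

If $\kappa_0>0$, then $S$ has a smooth density $f$. The objective has derivative $(f(0)-1)/2$ in $\kappa_0$, so $f(0)=1$.

*Exponential tilting.* Let $\Pr_\theta$ have density $e^{\theta S-\psi(\theta)}$, and put $Q(\theta)=\Pr_\theta(S>0)$. Then $Q'(\theta)=\operatorname{Cov}_\theta(S,\mathbf 1_{\{S>0\}})$.

Split $S$ into its Gaussian part, its jumps in $F$, and its remaining jumps. These parts stay independent under $\Pr_\theta$, and we bound their covariances with the indicator separately.

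- The Gaussian part contributes $\kappa_0e^{-\psi(\theta)}$, by integration by parts and $f(0)=1$.
- The remaining jumps contribute a nonnegative amount, since the indicator is increasing.
- The jumps in $F$ have tilted Lévy measure $e^{\theta y}\nu(dy)$. By the Poisson identity $\mathbb E[Mg(M)]=\mathbb EM\cdot\mathbb Eg(M+1)$, followed by (9) and Jensen's inequality, they contribute

$$
e^{-\psi(\theta)}\int_F|y|\,\mathbb E\big[e^{\theta(S+y)};S\in\mathcal I_y\big]\,\nu(dy)\ \ge\ e^{-\psi(\theta)}\int_Fe^{\theta y/2}\,\kappa(dy).
$$

Let $\rho\to0$ and integrate over $\theta$. Since $0\le Q\le1$,

$$
1\ge\int_{\mathbb R}e^{-\psi(\theta)}\int e^{\theta y/2}\,\kappa(dy)\,d\theta .
$$

Choose $Y\in[-1,1]$ so that $\sqrt{2W}\,Y$ has law $\kappa/W$. After rescaling $\theta$, the right side equals $\sqrt{W/2}\,J$, with $J$ as in Lemma 4. Hence $1\ge\sqrt{2eW}$. ∎

**Lemma 4.** *Let $\psi_y(\theta)=(e^{\theta y}-1-\theta y)/(2y^2)$. For a random variable $Y\in[-1,1]$, put $\Psi=\mathbb E\psi_Y$. Then*

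$$
J=\int_{\mathbb R}e^{-\Psi(\theta)}\,\mathbb Ee^{\theta Y/2}\,d\theta\ \ge\ 2\sqrt e .
$$

*Proof.* Write $u=\theta/2$, $d_y=1-y^2$ and $k_y=\sinh(uy)/(y\sinh u)$. The power series and the product formula for $\sinh$ give, respectively,

$$
1-k_y\ge d_y\Big(1-\frac u{\sinh u}\Big),\qquad k_y\ge e^{-d_y\theta^2/24}. \tag{10}
$$

Split $J=J_1+J_2$ by inserting the factors $k_Y$ and $1-k_Y$ in the expectation $\mathbb Ee^{\theta Y/2}$.

**The first term.** Since $e^{\theta y/2}k_y=\psi_y'/\sinh u$, integration by parts gives

$$
J_1=\int_{\mathbb R}(1-e^{-\Psi})\frac{\cosh u}{2\sinh^2u}\,d\theta .
$$

This is concave in $\Psi$. Hence $J_1\ge\mathbb E\,a(Y)$, where $a(y)=\int e^{-\psi_y+\theta y/2}k_y\,d\theta$.

For $y\ne0$, put $\ell=1/(2y^2)\ge1/2$. Under the density proportional to $e^{-\psi_y+\theta y/2}$, the variable $\ell e^{\theta y}$ has the Gamma law of shape $\ell+\frac12$. The normalizing constant and second moment are

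$$
Z=\sqrt2\,e^\ell\ell^{-\ell}\,\Gamma(\ell+\tfrac12),\qquad 
\mathbb E\theta^2=2+2\ell\big(\chi'(\ell)+\chi(\ell)^2\big),
$$

where $\chi(\ell)=(\Gamma'/\Gamma)(\ell+\frac12)-\ln\ell$. Binet's formula [12, §5.9] and the duplication formula give

$$
\chi(\ell)=\int_0^\infty\frac{\omega(ds)}{s^2+\ell^2},\qquad 
\omega(ds)=\frac{2s\,ds}{e^{2\pi s}+1},\qquad \omega(\mathbb R_+)=\frac1{24}.
$$

By Cauchy–Schwarz, $\chi^2\le-\chi'/(48\ell)$, so $\mathbb E\theta^2\le2$.

Also, $\ell^2\chi(\ell)$ is increasing, $d\ln Z/d\ell=\chi$, and $Z=2\sqrt e$ at $\ell=\frac12$. Integrating gives

$$
\ln\frac Z{2\sqrt e}\ge\frac{\chi(1/2)}2\,d_y,\qquad \chi(1/2)=\ln2+\Gamma'(1)>0.1159 .
$$

By (10) and Jensen's inequality,

$$
a(y)\ge Ze^{-d_y/12}\ge2\sqrt e\,\big(1-0.0254\,d_y\big)\ge2\sqrt e-0.084\,d_y .
$$

The case $y=0$ follows by continuity.

**The second term.** We have $\Psi(\theta)+\Psi(-\theta)\le\cosh\theta-1=2\sinh^2u$. Pair $\theta$ with $-\theta$, and apply the arithmetic–geometric mean inequality and (10):

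$$
J_2\ge4\,\mathbb Ed_Y\int_0^\infty e^{-\sinh^2u}\Big(1-\frac u{\sinh u}\Big)du .
$$

Put $s=\sinh u$. Since $1-(1+v^2)^{-1/2}\ge v^2/(2+3v^2/2)$,

$$
1-\frac us=\frac1s\int_0^s\big(1-(1+v^2)^{-1/2}\big)\,dv\ge\frac{s^2}{6(1+3s^2/4)} .
$$

The measure $s^2e^{-s^2}ds$ on $\mathbb R_+$ has mass $\sqrt\pi/4$, and after normalization $s^2$ has mean $3/2$. The function $v\mapsto(1+3v/4)^{-1}(1+v)^{-1/2}$ is convex. Using $du=ds/\sqrt{1+s^2}$ and Jensen's inequality,

$$
J_2\ge\frac{\sqrt\pi}{6\,(17/8)\sqrt{5/2}}\ \mathbb Ed_Y\ge0.087\,\mathbb Ed_Y .
$$

Adding the two bounds gives $J\ge2\sqrt e+0.003\,\mathbb Ed_Y\ge2\sqrt e$. ∎
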